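# Competitive Dynamic Resource Placement in Cloud Computing and Network Applications

Claude

*Autonomous unpublished manuscript*

## Abstract

A service keeps resources of $m$ types in geographical areas of total capacity $s$, and the distribution of its demand changes from one time slot to the next. Rochman, Levy and Brosh asked for an online algorithm that stays close to the optimal placement and repositions few resources. Their lazy algorithm achieves the first goal, but it may reposition unboundedly more than necessary.

We give a randomized algorithm that achieves both, for every sequence of semi-separable concave profit functions fixed in advance. It receives a deviation threshold in each slot and never violates a capacity. In every slot its expected deviation exceeds the threshold by at most $\epsilon$ times the largest attainable gross value. Its expected total repositioning is $O(\epsilon^{-5/2}\log(ms/\epsilon))$ times that of the best offline schedule meeting the thresholds. We also prove a lower bound of $\Omega(\epsilon^{-1}\log m)$ for $\epsilon\le 1/100$ and $\epsilon^{-2}\ln m\le s\le\sqrt m$. As a special case, we maintain a bipartite matching of expected weight at least $1-\epsilon$ times the maximum, under arbitrary weight changes, with logarithmic competitive recourse.

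## I. Introduction

A cloud-based service must decide how many servers of each type to run in each datacenter. Requests are best served locally, may be served remotely, and are lost when no suitable server is available. For one demand distribution, Rochman, Levy and Brosh [1] find the best placement by a min-cost flow computation.

Demand does not stay fixed, and adding or removing a server is expensive. The dynamic problem of [1] therefore has two costs: 1) the **deviation** from the optimal placement of the current slot, and 2) the **repositioning** cost, which counts added and removed resources. The algorithm LONA of [1] re-optimizes whenever the demand has drifted by more than a threshold. This bounds the deviation.

It does not bound the repositioning relative to what is needed. Consider one area of capacity 1, unit revenue per request, and threshold $0.1$. Two types are requested with probabilities $(0.26,0.25)$ in odd slots and $(0.75,0.76)$ in even slots. LONA replaces its resource in every slot, although keeping the first type forever meets the threshold.

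An operator would like to move roughly as little as a planner who knows all future demands. We show that this is possible, up to a logarithmic factor and a small additional deviation.

### A. Contributions, Scope and Structure of the Paper

We work in the full bounded-capacity model of [1] (Section III). Demands, revenues and prices may all change arbitrarily between slots. The input must not depend on the algorithm's random choices.

Our main result is the **Gibbs Online Placement Algorithm** (GOPA, Theorem 6.1). Given thresholds $\theta_t$, its expected deviation in slot $t$ is at most $\theta_t+\epsilon U_t$. Here $U_t$ is the largest gross value of a placement, which is at most the largest service revenue when resource costs are non-decreasing. Its expected repositioning is within a factor $O(\epsilon^{-5/2}\log(ms/\epsilon))$ of the offline minimum, with no additive term.

The obstacle is integrality. A small change in a fractional flow can force an integral flow to change along a very long alternating path. GOPA instead keeps its placement distributed according to a Gibbs distribution on the matchings of an auxiliary graph (Section IV). It leaves every unit of capacity vacant with probability $\Omega(\epsilon)$. We prove that these vacancies make the relevant alternating paths short on average, whatever the size of the system (Section V).

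Section VII shows that the guarantee has the right form. In the worst case the logarithm is necessary, as is a polynomial dependence on $1/\epsilon$. With no additional deviation the ratio is $\Omega(\sqrt{s\log s})$. We do not determine the exponent of $1/\epsilon$, which lies between $1$ and $5/2$. Supporting proofs are in the appendix.

## II. Related Work

The authors of [1] later studied repositioning under a bound on the number of changes per period [2]. Zhang et al. [3] treat dynamic service placement by control-theoretic methods. To our knowledge, neither bounds total repositioning against the offline minimum.

That comparison is known as **competitive recourse**. Bhattacharya, Buchbinder, Levin and Saranurak [4] obtain it for fractional packing-covering problems, and several papers round their solutions. The closest integral results are below, with $n$ the instance size.

| Work | Problem | Fraction of optimum | Recourse ratio |
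|---|---|---|---|
| [4] | unweighted bipartite matching | $1-\epsilon$ | $O(\epsilon^{-4}\log n\log\frac n\epsilon)$, plus an additive term |
| [5] | monotone submodular objective, partition constraint | $1-1/e-\epsilon$ | $O(\epsilon^{-1}\log\frac n\epsilon)$ |
| [6] | weighted matching | $(1-1/e)^2-\epsilon$ | $O(\epsilon^{-1}\log\frac n\epsilon)$ |
| Here | weighted bipartite matching; placement without resource costs | $1-\epsilon$ | $O(\epsilon^{-5/2}\log\frac n\epsilon)$ |

The result of [5] applies to placement without resource costs, where it may lose a $1/e$ fraction of the revenue. Our theorem removes this loss and also permits resource costs. For general packing-covering problems, [4] gives separate lower bounds of order $\log n$ and nearly $1/\epsilon$. Ours is their product, and it holds with a single area.

Several of our tools are borrowed. Multiplicative updates with a floor on the weights, analyzed by an entropy potential, follow [7] and [4]. Exchanging two matchings along an alternating path is classical in the monomer-dimer model [8], [9]. Kahn and Kayll [10] showed that slack in the marginals of a random matching bounds its edge weights, and Lemma 5.1 is a quantitative analogue for three-layer flows. The square root in Theorem 5.2 parallels the correlation decay rate of [11].

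Gibbs matchings also give low sensitivity to an edge deletion [12] and serve as a rounding device in [13]. Here we control the weights online, so that the random matching is competitive with every offline schedule.

## III. The model and the problem

### A. Placements and profit

There are $m$ **types** and $k$ **areas**. Area $j$ has integer capacity $s^j\ge1$, and $s=\sum_j s^j$. A **placement** $L=\{L_i^j\}$ consists of non-negative integers. Write $L_i=\sum_jL_i^j$ and $L^j=\sum_iL_i^j$. The placement is **feasible** if $L^j\le s^j$ for all $j$.

The **profit** in slot $t$ is

$$P_t(L)=\sum_i g_i(L_i)+\sum_{i,j}g_i^j(L_i^j)+\sum_j g^j(L^j).\tag{1}$$

The functions $g$ depend arbitrarily on $t$. Each is concave and vanishes at 0. They may take the value $-\infty$, which expresses a prohibition.

The model of [1] is the case

$$g_i(n)=R_i^{glo}\,E\min(B_in,D_i)-\zeta_i(n),\qquad g_i^j(n)=R_i^{loc}\,E\min(B_in,D_i^j)-\zeta_i^j(n),\qquad g^j=-\zeta^j.$$

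Here $D$ is the current random demand, $B_i$ is the number of requests a type-$i$ resource can serve, the $R$'s are revenue constants, and the $\zeta$'s are resource costs normalized to vanish at 0. The total placement cost is a constant minus (1) [1, Section IV], and concavity is assumed there too [1, Remark 5.2].

*Definition 1:* There are three kinds of **seats**:

1) **type seats** $(i,n)$, for $1\le n\le s$;
2) **local seats** $(i,j,n)$, for $1\le n\le s^j$;
3) **area seats** $(j,n)$, for $1\le n\le s^j$.

The **value** $\pi_v$ of a seat is $g(n)-g(n-1)$ for the corresponding function $g$, or $-\infty$ if $g(n)=-\infty$. A placement **occupies** the first $L_i$, $L_i^j$ and $L^j$ seats of the respective groups. Its **gross value** is the sum of $\max(\pi_v,0)$ over these seats. We let $U_t$ be the largest gross value of a feasible placement.

Values are non-increasing within each group, and $P_t(L)$ is the total value of the occupied seats.

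### B. The dynamic placement problem

Let $OPT_t$ be the largest profit of a feasible placement. The deviation of $L$ is $OPT_t-P_t(L)$. In slot $t$ the algorithm sees $P_t$ and a threshold $\theta_t\ge0$, and then chooses a feasible placement $L(t)$. We call $\beta_t=OPT_t-\theta_t$ the **target**.

Starting from $L(0)=0$, the total repositioning cost is

$$r=\sum_t\|L(t)-L(t-1)\|_1.$$

We sum over slots rather than take the worst slot as in [1], since a single slot can force even an offline planner to replace everything. Let $r^*$ be the least repositioning cost of a sequence of feasible placements $L^*(t)$ with $P_t(L^*(t))\ge\beta_t$ for all $t$.

*Definition 2:* An online algorithm is **$\epsilon$-accurate** if, on every input and in every slot,

$$E[OPT_t-P_t(L(t))]\le\theta_t+\epsilon U_t .$$

It is **$\alpha$-competitive** if $E[r]\le\alpha r^*+C$ on every input, with $C$ independent of the sequence of slots.

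A slot is **cost-free** if $\beta_t\ge0$ and every value is non-negative or $-\infty$.

## IV. Reduction to a matching problem

### A. The seat graph

We use $a$ for type seats, $b$ for local seats and $c$ for area seats. Type seats and area seats are called **terminals**. Split each local seat $b$ into two **halves** $b^-$ and $b^+$.

The bipartite **seat graph** $G$ has the vertices $a,b^+$ on the left and $b^-,c$ on the right. For each $b=(i,j,n)$ it has:

1) a **link** $ab^-$ for every type seat $a$ of type $i$;
2) a link $b^+c$ for every area seat $c$ of area $j$;
3) an **idle edge** $b^-b^+$.

Two links $ab^-$ and $b^+c$ form a **triple** $(a,b,c)$. There are at most $ms^3$ triples.

A **configuration** of an induced subgraph $H$ is a matching of $H$ that covers all halves in $H$. A configuration $M$ of $G$ thus consists of seat-disjoint triples, together with the idle edges of the remaining local seats. Seats in these triples are **used**, and the others are **vacant**.

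Let $L(M)_i^j$ count the used local seats of $(i,j)$. Put

$$X(M)=\sum_{v\text{ used}}\pi_v,\qquad X^+(M)=\sum_{v\text{ used}}\max(\pi_v,0).$$

*Claim 4.1:*

1) For every configuration $M$ of $G$, the placement $L(M)$ is feasible, $X(M)\le P_t(L(M))$, and $X^+(M)\le U_t$. Also, $\|L(M)-L(M')\|_1$ is at most the number of idle edges in $M\triangle M'$.
2) For every sequence of feasible placements $L^*(t)$ with $L^*(0)=0$, there are configurations $M_t^*$ that use exactly the seats occupied by $L^*(t)$, such that $M_t^*\setminus M_{t-1}^*$ has at most $2\|L^*(t)-L^*(t-1)\|_1$ links.

### B. The Gibbs distribution

Give each link $\ell$ a weight $w_\ell\ge0$ and each idle edge the weight 1. The weight of a configuration is the product of its edge weights. Let $Z(H)$ be the total weight of the configurations of $H$. When $Z(H)>0$, the **Gibbs distribution** $\mu_H$ picks a configuration with probability proportional to its weight.

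For $H=G$ we write $Z(w)$ and $\mu_w$. The configuration with no triples shows that $Z(w)\ge1$. Let $q_v$ be the probability under $\mu_w$ that seat $v$ is vacant.

*Definition 3:* The **activity** of a triple is $\lambda_{abc}=w_{ab^-}w_{b^+c}$. The **load** of a terminal is the total activity of the triples containing it. The weights are **$K$-bounded** if every terminal has load at most $K$.

We write $F_b^-$ and $F_b^+$ for the total link weights at $b^-$ and $b^+$.

## V. Sensitivity analysis of the Gibbs distribution

### A. Vacancies and short paths

The first lemma, proved in the appendix, turns a condition on probabilities into a condition on weights. The latter survives the deletion of vertices.

*Lemma 5.1:* If $q_v\ge\sigma>0$ for every seat $v$, then the weights are $(2/\sigma^3)$-bounded.

*Theorem 5.2 (The short path theorem):* Let the weights be $K$-bounded, with $K>0$. Let $u$ be a vertex of an induced subgraph $H$ with $Z(H),Z(H-u)>0$. Draw $M\sim\mu_H$ and $M'\sim\mu_{H-u}$ independently, and let $\Gamma$ be the component of $u$ in $M\cup M'$. Then:

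1) Overwriting $M$ by $M'$ on $\Gamma$ gives a sample of $\mu_{H-u}$. Overwriting $M'$ by $M$ on $\Gamma$ gives a sample of $\mu_H$.
2) The expected number of idle edges in $\Gamma$ is at most $1+\sqrt K$.

*Proof:* The component $\Gamma$ is a path from $u$, possibly with no edges. Its edges alternate between $M$ and $M'$, beginning with $M$. Halves must be covered, so it ends at a terminal. Given $\Gamma$, the remainders of $M$ and $M'$ are independent samples of $\mu_{H-\Gamma}$. Interchanging these remainders preserves the joint distribution, which proves 1).

For a simple path $Q$ from $u$, let $w(Q)$ be the product of its edge weights and let $Z_Q=Z(H-Q)$. Put $N=Z(H)Z(H-u)$. If $Q$ ends at a terminal, then

$$\Pr(\Gamma=Q)=w(Q)Z_Q^2/N.\tag{2}$$

Suppose $Q$ ends at a terminal $v$. Let $Q'$ be a simple path in $H$ that extends $Q$ along a triple of activity $\lambda$: from $v$, through both halves of a local seat $b$, to a terminal $v'$.

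If $\Gamma$ begins with $Q'$, then the matching containing the last edge of $Q'$ is completed by a configuration of $H-Q'$. The other matching is completed by a configuration of $H-Q-b^--b^+$. Adding the idle edge of $b$ shows that $Z(H-Q-b^--b^+)\le Z_Q$. Hence

$$
\begin{aligned}
\Pr(\Gamma\text{ begins with }Q')&\le \frac{w(Q)\,\lambda\,Z_QZ_{Q'}}{N}\\
&\le\frac{\lambda}{2\sqrt K}\Pr(\Gamma=Q)+\frac{\sqrt K}{2}\Pr(\Gamma=Q').
\end{aligned}\tag{3}
$$

The second line uses (2), the identity $w(Q')=w(Q)\lambda$, and the inequality $2Z_QZ_{Q'}\le Z_Q^2/\sqrt K+\sqrt K Z_{Q'}^2$.

Sum (3) over all pairs $(Q,Q')$. For fixed $Q$ the activities sum to at most $K$, and each $Q'$ determines its $Q$. The sum is therefore at most $\sqrt K$.

Every idle edge of $\Gamma$, except possibly its first edge, is preceded and followed by a link. It is thus the middle edge of one such extension. This proves 2). ∎

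We call the two operations in part 1) the **exchange** and the **reverse exchange** at $u$. Each draws one fresh independent sample.

### B. Following a change of weights

*Corollary 5.3:* Let $w$ and $w'$ be $K$-bounded and agree except that $w_\ell<w'_\ell$. A sample of either of $\mu_w,\mu_{w'}$ can be converted into a sample of the other at expected repositioning cost at most

$$(2+2\sqrt K)\,\ln\frac{Z(w')}{Z(w)} .$$

*Proof:* Write $\ell=xy$, where $x$ is a terminal, and put $p=1-Z(w)/Z(w')$. If $p=0$, the two distributions agree. Otherwise $Z(G-x-y)>0$ and

$$\mu_{w'}=(1-p)\mu_w+p\nu,$$

where $\nu$ is the distribution of a sample of $\mu_{G-x-y}$ with $\ell$ added. All exchanges below use the weights $w$.

To raise the weight, do the following with probability $p$: exchange at $x$, then exchange at $y$, then add $\ell$.

To lower the weight, mark the configuration with probability $1-w_\ell/w'_\ell$ if it contains $\ell$. Marking has overall probability $p$. An unmarked configuration has distribution $\mu_w$, and a marked one has distribution $\nu$. From a marked one, remove $\ell$ and apply reverse exchanges at $y$ and then at $x$.

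In both directions, Theorem 5.2 and Claim 4.1 bound the expected cost by $p(2+2\sqrt K)$. Finally, $p\le\ln(Z(w')/Z(w))$. ∎

To control repositioning, it now suffices to keep the loads bounded and to control the total variation of the single number $\ln Z$.

## VI. The Gibbs Online Placement Algorithm (GOPA)

### A. A description of GOPA

Given $0<\epsilon\le1/2$, set

$$\rho=\frac\epsilon3,\qquad K=\frac{150}{\rho^3},\qquad W=\sqrt{sK},\qquad\eta=\frac{\rho}{1152\,s^4},\qquad\delta=\frac{\rho\eta}{16\,Wms^3}.$$

To **scale** a seat by $f$ is to multiply by $f$ the weights of all its links. For a local seat $b$, only the links at $b^-$ are multiplied. Scaling multiplies by $f$ the weight of every configuration that uses the seat.

GOPA holds weights $w$, initially zero, and a configuration $M\sim\mu_w$. It changes weights one link at a time and updates $M$ by Corollary 5.3. The exception is Step 4c, which leaves $\mu_w$ unchanged and needs no update. Each slot, with target $\beta$, is processed as follows.

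1) **Preparation.** If the slot is cost-free, replace each $\pi_v$ by $\min(\pi_v,\beta)$, also in the definitions of $X$ and $X^+$. Let $\gamma=\max\{0,-\beta,\max_v\pi_v\}$. A seat is **allowed** if $\pi_v\ge-4s\gamma$. A link is **open** if it lies in a triple of allowed seats. Set the weights of all other links to zero.

2) **Relief steps.** While some seat has $q_v<\rho/3$, scale that seat by $e^{-\eta}$.

3) **Test.** Compute the shortfall
$$\Delta=(1-\rho)\beta-E_{\mu_w}[X+\rho X^+].$$
If $\Delta\le\frac34\rho\gamma$, output $L(M)$ and end the slot.

4) **Profit step.** Otherwise do the following and return to Step 2.
   - a) Raise to $\delta$ every open link of smaller weight. Then scale every allowed seat with $\pi_v>0$ by $e^{\eta\pi_v/\gamma}$.
   - b) Scale every allowed seat with $\pi_v<0$ by $e^{\eta\pi_v/\gamma}$.
   - c) For every local seat $b$ with open links, multiply the links at $b^-$ by $\sqrt{F_b^+/F_b^-}$ and those at $b^+$ by the reciprocal factor.

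A local seat with an open link has open links at both halves, so Step 4c is well defined. It preserves all activities and makes $F_b^-=F_b^+$. The weights depend only on the input, not on $M$.

### B. The competitive ratio

*Theorem 6.1:* For $0<\epsilon\le1/2$ and every input of the form (1) fixed in advance, GOPA outputs feasible placements and has the following properties.

1) It is $\epsilon$-accurate.
2) In every cost-free slot, $E[P_t(L(t))]\ge(1-\epsilon)\beta_t$.
3) Its repositioning cost satisfies
$$E[r]\le\frac{16(1+\sqrt K)}{\rho}\ln\frac W\delta\cdot r^*=O\!\left(\epsilon^{-5/2}\log\frac{ms}{\epsilon}\right)r^*.$$

*Proof:* Fix an optimal offline schedule, and let $M_t^*$ be its configurations from Claim 4.1.

**The offline configuration.** We have $X(M_t^*)\ge\beta$. This remains true after truncation in a cost-free slot, since a single truncated seat contributes $\beta$.

The configuration uses at most $3s$ seats, each of value at most $\gamma$. If one of them were not allowed, we would have $X(M_t^*)<-s\gamma\le\beta$. Hence all links of $M_t^*$ are open.

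After Step 1, configurations in the support of $\mu_w$ use only allowed seats. If $\gamma=0$, then $\beta=0$ and every allowed seat has value 0. In that case $\Delta=0$ and no profit step occurs.

We will use only the following consequences of the tests:

- (T1) A relief step at $v$ has $q_v\le\rho/2$.
- (T2) A profit step has $\gamma>0$, $\Delta\ge\rho\gamma/2$, and $q_v\ge\rho/4$ for every seat.
- (T3) A slot ends with $\Delta\le\rho\gamma$.

**Two invariants.** We claim that the weights are always $K$-bounded, and that between steps every link has weight at most $W$. Both statements hold initially, and Steps 1 and 2 only lower weights.

At the start of a profit step, Lemma 5.1 and (T2) bound all loads by $128/\rho^3$. Raising weights to $\delta$ adds at most $\delta W$ to each activity. Scaling multiplies each activity by at most $e^{3\eta}\le1.01$. The floor therefore contributes, even after scaling, a total activity of at most

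$$\kappa:=2\delta Wms^3=\rho\eta/8.\tag{4}$$

Loads after Step 4a are at most $1.01\cdot128/\rho^3+\kappa\le K$, and Steps 4b and 4c do not raise them.

The product $F_b^-F_b^+$ is the total activity of the triples containing $b$. It is at most the sum of the loads of all area seats, hence at most $sK$. Step 4c thus restores $w_\ell\le W$.

**The potential.** In slot $t$ define

$$\Phi=\ln Z(w)+(1-\rho)\sum_{\text{links }\ell\in M_t^*}\ln\frac{W}{\max(w_\ell,\delta)}.$$

Initially $\Phi=0$. Between steps each summand lies in $[0,\ln(W/\delta)]$, so $\Phi\ge0$.

Replace $M_{t-1}^*$ by $M_t^*$ at the start of slot $t$. By Claim 4.1, these replacements raise $\Phi$ by a total of at most

$$2\ln(W/\delta)\,r^*.\tag{5}$$

Step 1 does not raise $\Phi$, because it only lowers links outside $M_t^*$.

**A relief step.** By (T1), the change in $\ln Z$ is

$$\ln\bigl(1-(1-q_v)(1-e^{-\eta})\bigr)\le-(1-\rho/2)(\eta-\eta^2/2).$$

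At most one scaled link belongs to $M_t^*$, so the second part of $\Phi$ rises by at most $(1-\rho)\eta$. Therefore $\Phi$ falls by at least $\rho\eta/2-\eta^2/2\ge\rho\eta/4$.

**A profit step.** Put $Y=X/\gamma$ and $Y^+=X^+/\gamma$. Expectations refer to $\mu_w$ before the step. On its support, $|Y|\le12s^2$ and $0\le Y^+\le3s$.

The quantity $Z$ is the sum, over sets of disjoint triples, of the products of their activities. Adding $\kappa'$ to one activity therefore multiplies $Z$ by at most $1+\kappa'$. Without the floor, the step would multiply $Z$ by $Ee^{\eta Y}$. By (4), and since $e^z\le1+z+z^2$ for $|z|\le1$, the net change in $\ln Z$ is at most

$$\ln Ee^{\eta Y}+\kappa\le\eta EY+144s^4\eta^2+\kappa=\eta EY+\rho\eta/4.$$

All links of $M_t^*$ are open, and Step 4c preserves the product of their weights. Writing $w^{new}$ for the weights after the step, we obtain

$$\prod_{\ell\in M_t^*}\max(w_\ell^{new},\delta)\ \ge\ \prod_{\ell\in M_t^*}w_\ell^{new}\ =\ e^{\eta Y(M_t^*)}\prod_{\ell\in M_t^*}\max(w_\ell,\delta),$$

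where the products range over links. The second part of $\Phi$ thus changes by at most $-(1-\rho)\eta\beta/\gamma$.

By (T2), $(1-\rho)\beta/\gamma-EY\ge\rho EY^++\rho/2$. Hence $\Phi$ falls by at least

$$\rho\eta\,(EY^++1/4).\tag{6}$$

Every relief or profit step lowers the non-negative potential by at least $\rho\eta/4$, so each slot terminates.

**Repositioning.** The quantity $\ln Z$ rises only in Step 4a. There it rises monotonically, by at most

$$\ln Ee^{\eta Y^+}+\kappa\le2\eta EY^++\rho\eta/8.$$

This is at most $2/\rho$ times (6). By (5), the rises of $\ln Z$ sum to at most $(4/\rho)\ln(W/\delta)\,r^*$.

Since $\ln Z$ starts at zero and stays non-negative, its falls sum to no more than its rises. Corollary 5.3 and the triangle inequality now give 3).

**Deviation.** By (T3), at the end of a slot

$$EX+\rho EX^+\ge(1-\rho)\beta-\rho\gamma.\tag{7}$$

Claim 4.1 gives $E[P_t(L(t))]\ge EX$ and $EX^+\le U_t$. Moreover $\max_v\pi_v\le U_t$, because the first seat of any group is occupied by some placement with one resource.

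If $\beta\ge0$, then $\beta,\gamma\le U_t$. If $\beta<0$, then $\gamma\le U_t-\beta$. In both cases (7) yields $EX\ge\beta-3\rho U_t$, which proves 1).

In a cost-free slot, $\gamma\le\beta$ and $X=X^+$ on the support of $\mu_w$. Then (7) gives $EX\ge\frac{1-2\rho}{1+\rho}\beta\ge(1-3\rho)\beta$, which proves 2). ∎

### C. Weighted matching and running time

*Corollary 6.2:* Consider a bipartite graph on $n$ fixed vertices, with a fixed bipartition, whose edges and non-negative weights change arbitrarily in a sequence fixed in advance. Let $0<\phi\le1$ and $0<\epsilon\le1/2$. One can maintain online a matching whose expected weight is always at least $(1-\epsilon)\phi$ times the maximum. Its expected recourse is $O(\epsilon^{-5/2}\log(n/\epsilon))$ times the least recourse of any sequence of $\phi$-approximate matchings, both starting from the empty matching.

*Proof:* Take the left vertices as types and the right vertices as areas of capacity 1. Give value 0 to the area seats and to the first seat of each type, and value $-\infty$ to the other type seats. Give local seat $(i,j,1)$ the weight of edge $ij$, or $-\infty$ if the edge is absent. Placements of finite profit are exactly the matchings. Apply Theorem 6.1 with $\beta_t=\phi\,OPT_t$. ∎

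As described, GOPA uses exact probabilities and exact samples. The appendix shows that approximate ones suffice in the following sense.

*Claim 6.3:* Fix a horizon $T$ and $0<\xi<1$. Suppose the values and targets are given, and elementary operations on reals have unit cost. There is an implementation taking time polynomial in $m$, $s$, $1/\epsilon$ and $\log(T/\xi)$ per slot, whose output sequence is within total variation distance $\xi$ of that of an algorithm satisfying Theorem 6.1.

## VII. Lower bounds

*Theorem 7.1:* Let $0<\epsilon\le1/100$, $m\ge2$ and $\epsilon^{-2}\ln m\le s\le\sqrt m$. Every $\epsilon$-accurate randomized online algorithm has competitive ratio at least $\ln m/(4096\,\epsilon)$. This holds with one area, no resource costs, and demands in $\{0,1\}$.

The proof, given in the appendix, hides a set of slightly more popular types. Identifying them takes order $\epsilon^{-2}\log m$ slots. Until then, the algorithm must reposition order $\epsilon s$ resources per slot.

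In this parameter range $\log(ms/\epsilon)=\Theta(\log m)$, so for fixed $\epsilon$ GOPA is optimal up to a constant factor. Taking $m=s^2$ and $\epsilon=\sqrt{(\ln m)/s}$ shows that the additional deviation cannot be dropped.

*Corollary 7.2:* For large $s$ and $m=s^2$, an algorithm whose expected deviation never exceeds $\theta_t$ has competitive ratio $\Omega(\sqrt{s\log s})$.

*Remark 7.3:* Randomization is also needed. Take one area, $m>s$, threshold zero, and a single request of unit revenue per slot. For $\epsilon<1$, a deterministic $\epsilon$-accurate algorithm must hold the requested type. This is paging, whose deterministic ratio is at least $s$ [14].

## VIII. Concluding Remarks

In the bounded-capacity model of [1], deviation and repositioning can be controlled together. For fixed $\epsilon$, an additional expected deviation of $\epsilon U_t$ reduces the worst-case price of not knowing the future from polynomial to logarithmic.

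Two questions remain. The first is the exact exponent of $1/\epsilon$. The second is whether the result extends to deeper hierarchies of areas. Theorem 5.2 uses the fact that each local seat is adjacent to terminals on both sides, which fails in a deeper flow network.

## Appendix

### Proof of claims

*Proof of Claim 4.1:* The triples of $M$ in area $j$ have distinct area seats, so $L(M)$ is feasible. In every group, $M$ uses as many seats as $L(M)$ occupies, and the occupied seats have the largest values. This gives both inequalities. The distance bound holds because $L(M)_i^j$ equals $s^j$ minus the number of idle edges of $(i,j)$ in $M$.

For part 2), pass from $L^*(t-1)$ to $L^*(t)$ one resource at a time, removals first. To add a resource, form a triple from the first vacant seats of its three groups.

To remove a resource of $(i,j)$, delete the triple $(a,b,c)$ whose local seat is the last used one of $(i,j)$. If $a$ was not the last used seat of type $i$, reconnect the triple using that last seat to $a$. Treat $c$ in the same way. Each operation creates at most two links. ∎

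*Proof of Lemma 5.1:* Write $Z[S]=Z(G-S)$ and $Z=Z(G)$. Then $q_a=Z[a]/Z$, $q_c=Z[c]/Z$ and $q_b=Z[b^-,b^+]/Z$.

Let $x\notin S$ be a left vertex. Take a configuration $M$ of $G-x$ and a configuration $M'$ of $G-S$. The component of $x$ in their union is a path that moves right along edges of $M'$ and left along edges of $M$. It contains no right vertex of $S$, and it can contain a left vertex of $S$ only as its last vertex.

Interchange $M$ and $M'$ on this path. The operation preserves the product of the two weights. It is injective, because the union, and hence the path, is unchanged. There are two outcomes.

1) If the path avoids $S$, it ends at a terminal, and we obtain configurations of $G$ and of $G-S-x$.
2) If it ends at $y\in S$, we obtain configurations of $G-y$ and of $G-(S\setminus\{y\})-x$.

Apply this with $x=b^+$, $S=\{c\}$, and with $x=a$, $S=\{b^-,b^+\}$:

$$Z[b^+]\,Z[c]\le Z\cdot Z[b^+,c],\tag{8}$$

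$$Z[a]\,Z[b^-,b^+]\le Z\cdot Z[a,b^-,b^+]+Z[b^+]\,Z[a,b^-].\tag{9}$$

Classifying configurations by the partner of $b^-$ gives

$$\sum_aw_{ab^-}Z[a,b^-,b^+]=Z[b^+],\qquad\sum_aw_{ab^-}Z[a,b^-]\le Z.$$

Multiply (9) by $w_{ab^-}$ and sum over $a$. The result is $\sigma^2Z^2F_b^-\le2Z\cdot Z[b^+]$. Now classify configurations by the partner of $c$ and use (8):

$$Z\ \ge\ \sum_bw_{b^+c}Z[b^+,c]\ \ge\ \sigma\sum_bw_{b^+c}Z[b^+]\ \ge\ \frac{\sigma^3}{2}Z\sum_bF_b^-w_{b^+c}.$$

The last sum is the load of $c$, so this load is at most $2/\sigma^3$. Interchanging left and right gives the same bound for type seats. ∎

*Proof of Claim 6.3:* Since $\ln Z$ is at most the total activity, $\Phi\le sK+2s\ln(W/\delta)$ between steps. Each step lowers $\Phi$ by at least $\rho\eta/4$, so a slot has polynomially many steps.

After each step we may reset weights below $\delta$ to zero. This raises neither $\Phi$ nor $Z$, and it keeps the nonzero weights in a polynomial range.

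Estimate each $q_v$ within $\rho/12$, and $\Delta$ within $\rho\gamma/4$, from fresh samples. When $\gamma=0$ we know that $\Delta=0$. By Hoeffding's inequality, polynomially many samples suffice, with logarithmic dependence on the failure probability. Such estimates preserve (T1)–(T3). They are independent of $M$, so the proof of Theorem 6.1 applies conditionally on them.

A link update needs at most two samples and one coin. The coin of bias $p$ in Corollary 5.3 is obtained by drawing from $\mu_{w'}$ and applying the marking rule.

It remains to sample from $\mu_H$. Fixing the number of vacant type seats also fixes the number of vacant area seats. Add these numbers of dummy vertices, adjacent to all type seats and to all area seats respectively. Up to two factorials, the corresponding part of $Z(H)$ is the permanent of a non-negative matrix.

Such permanents have a fully polynomial randomized approximation scheme [15]. Fixing the partner of a vertex, or its vacancy, leaves another induced subgraph. The reduction from sampling to counting for self-reducible problems [16] therefore gives a sampler with error $\xi'$, in time polynomial in the input size and $\log(1/\xi')$.

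Choose the errors of all calls to sum to at most $\xi$, and stop any slot that exceeds the step bound. Except with probability $\xi$, this implementation can be coupled to agree with the algorithm that uses exact samples and replaces each inaccurate estimate by the true value. That algorithm satisfies Theorem 6.1. ∎

### The lower bound

*Proof of Theorem 7.1:* The assumptions imply $m\ge2^{28}$ and $m\ge\epsilon^{-4}$. The input consists of independent phases of

$$\tau=\left\lfloor\frac{\ln m}{256\,\epsilon^2}\right\rfloor\ge\frac{\ln m}{512\,\epsilon^2}$$

slots each. At the start of a phase, put each type into a hidden set $J$ independently with probability $p=2s/m$.

In each slot, put each type into a set $S$ independently, with probability $1/2+4\epsilon$ if it lies in $J$ and $1/2$ otherwise. Every type in $S$ has one request of unit revenue. The profit is thus the number of distinct placed types in $S$, and $U_t=OPT_t=\min(s,|S|)$. Choose the threshold so that

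$$\beta_t=\min\{OPT_t,\ (1/2+3\epsilon)s\}.$$

This is a function of $S$, so it reveals nothing further about $J$.

**The offline cost.** Call a phase good if $|J|\ge s$ and the first $s$ types of $J$ meet the target in every slot. By the Chernoff and Hoeffding bounds, a phase is bad with probability at most

$$e^{-s/4}+\tau e^{-2\epsilon^2s}\le(\tau+1)/m^2.$$

A good phase costs at most $2s$. A bad phase costs at most $2s\tau$, by re-optimizing in every slot. Since $\tau\le s\le\sqrt m$, the expected offline cost is at most $4s$ per phase.

**The online cost.** Consider the moment after $n<\tau$ slots of a phase. Let $A$ be the set of types the algorithm holds, so $|A|\le s$. Let $\psi_i$ be the likelihood ratio of the observations of type $i$ in this phase, under $i\in J$ against $i\notin J$. The posterior probability of $i\in J$ is

$$p_i=\frac{p\psi_i}{p\psi_i+1-p}\le2p\psi_i .$$

A direct computation gives $E[\psi_i\mid i\in J]=(1+64\epsilon^2)^n\le m^{1/4}$. Therefore

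$$E[p_i^2]=E[\mathbf 1_{i\in J}\,p_i]\le2p^2m^{1/4}.$$

Given the observations, $A$ is independent of $J$. The Cauchy–Schwarz inequality gives

$$E|A\cap J|=E\sum_{i\in A}p_i\le\sqrt{s\cdot m\cdot2p^2m^{1/4}}\le s\sqrt{8m^{-1/4}}\le s/4.$$

If the algorithm did not move, its expected profit in the next slot would be at most $s/2+4\epsilon\cdot s/4=(1/2+\epsilon)s$.

On the other hand, $\Pr(|S|<s)\le e^{-m/8}\le\epsilon/2$, so $E\beta_t\ge(1/2+5\epsilon/2)s$. Accuracy then forces an expected profit of at least $(1/2+3\epsilon/2)s$. One repositioned resource changes the profit by at most 1. Hence the expected repositioning in each slot is at least $\epsilon s/2$.

The algorithm thus pays at least $\tau\epsilon s/2$ per phase in expectation, against at most $4s$ offline. Letting the number of phases grow removes the additive constant, and the competitive ratio is at least $\tau\epsilon/8\ge\ln m/(4096\,\epsilon)$. ∎
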